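# Stretched-exponential stalling of the primal simplex algorithm under every pricing rule, with smallest-index or largest-pivot tie-breaking

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks whether pricing alone can protect the primal simplex algorithm against degeneracy. Ties in the ratio test are broken by the smallest index or by the largest pivot element. The entering variable may be any variable of negative reduced cost, selected with unlimited memory and computing time. We construct linear programs with $n$ variables, and a starting basis, on which every such run makes at least $2^{n^{1/3-o(1)}}$ consecutive degenerate pivots. The coefficients are rational but their length is not polynomial in $n$. The number of pivots is nevertheless superpolynomial in the encoding length. Conversely, at any non-optimal vertex and for any tie-breaking, some pricing rule ends the stall within $2^{O(\sqrt n)}$ pivots. The minimum mean cycle-canceling algorithm solves our instances in one iteration.

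**Keywords:** Linear program, primal simplex, degeneracy, stalling, pricing, ratio test, complexity analysis

## Introduction

Gauthier and Desrosiers (2021) compare the primal simplex algorithm (PS) with the minimum mean cycle-canceling algorithm (MMCC) and the improved primal simplex (IPS) of El Hallaoui et al. (2011). The last two avoid degenerate pivots, but each of their pricing steps is itself a linear program. It is natural to ask whether the same effort, spent on selecting the entering variable of PS, would do as well.

Known results leave room for this hope. Pricing alone prevents cycling, however ties in the ratio test are broken (Magnanti and Orlin, 1988). When both the entering and the leaving variables can be chosen, $n-m-1$ degenerate pivots suffice to leave a non-optimal vertex of a program with $m$ rows (Kukharenko and Sanità, 2026). With the lexicographic ratio test, a quasi-polynomial pivot sequence always exists (Kalai, 1992). Published lower bounds, from Klee and Minty (1972) to Black (2024) and Disser et al. (2025), concern one rule or a restricted class of rules.

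We give a negative answer for two standard ways of breaking ties: the smallest index (Bland, 1977) and the largest pivot element (as in Harris, 1973, with zero tolerance). Under either one, *all* pivot sequences can have length $2^{n^{1/3-o(1)}}$ or more (Theorem 1). This exceeds Kalai's bound, so these rules can destroy every short sequence that the lexicographic rule would provide. We also show that, at a non-optimal vertex, no tie-breaking can force more than $2^{O(\sqrt n)}$ degenerate pivots on the best pricing rule (Theorem 2).

Section 1 describes a stall in terms of a system of inequalities. Section 2 illustrates the basic device and defines the instances. Both bounds are proved in Section 3. Section 4 compares tie-breaking rules, and Section 5 concludes.

## 1 Algorithm

Consider the linear program

$$\min\ \mathbf c^\intercal\mathbf x\quad\text{s.t.}\quad \mathbf A\mathbf x=\mathbf b,\ \ \mathbf x\ge\mathbf 0,\tag{1}$$

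where $\mathbf A\in\mathbb Q^{m\times n}$ has full row rank. Arithmetic is exact, and the algorithm neither perturbs nor rescales the data. Fix a non-optimal basic feasible solution $\mathbf x$. Let $J=\{j\mid x_j=0\}$ and $d=n-m-1$. For $\mathbf v\in\ker\mathbf A$, write $v_0=-\mathbf c^\intercal\mathbf v$.

### 1.1 Frames

**Definition 1** *A **frame** $N$ is the set of the $d$ variables that stay non-basic once an entering variable has been selected. Its direction $\mathbf v(N)$ is the unique $\mathbf v\in\ker\mathbf A$ with $v_0=1$ and $v_i=0$ for $i\in N$. A variable $j\in J$ **blocks** $N$ if $v_j(N)<0$.*

A pivot is degenerate exactly when some variable blocks. The blocking variables are then those tied in the ratio test, and their pivot elements are proportional to $|v_j(N)|$. The forms $v_0$ and $v_i$, $i\in N$, are a basis of the linear forms on $\ker\mathbf A$. For a blocking $j$ we can therefore write

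$$v_j=\sum_{i\in N}\alpha_iv_i+\alpha_0v_0,\qquad\alpha_0=v_j(N)<0.\tag{2}$$

**Proposition 1** *If $j$ leaves the basis, the variables of negative reduced cost are the $i\in N$ with $\alpha_i>0$. Selecting $i$ gives the frame $N-i+j$.*

**Proof.** The non-basic variables are those of $N+j$, and (2) gives $\mathbf c^\intercal\mathbf v=(v_j-\sum_{i\in N}\alpha_iv_i)/|\alpha_0|$. □

A *run* is any sequence of frames obtained in this way. At least one $\alpha_i$ is positive at each step because $\mathbf x$ is not optimal.

### 1.2 Ordered systems

Let $\ell_1(\mathbf y)\ge0,\dots,\ell_M(\mathbf y)\ge0$ be an ordered list of affine inequalities on $\mathbb R^d$, with $\ell_i(\mathbf y)=y_i$ for $i\le d$. Put $\ell_0(\mathbf y)=1-\mathbf 1^\intercal\mathbf y$, and assume that the list has a solution $\mathbf y^\star$ with $\ell_0(\mathbf y^\star)>0$. We associate with it the program

$$\min\ -w\quad\text{s.t.}\quad x_j=\ell_j(\mathbf 0)\,w+\sum_{i=1}^d\ell_j(\mathbf e_i)\,x_i\ \ (d<j\le M),\quad w+w'=1,\quad \mathbf x\ge\mathbf 0,\ w,w'\ge0.\tag{3}$$

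The starting basis consists of $x_{d+1},\dots,x_M$ and $w'$. Its solution has $w'=1$ and all other variables at zero. It is not optimal, since $\mathbf y^\star$ yields a solution with $w=1$. Only $w$ can enter, so the first frame is $\{1,\dots,d\}$.

The linear relations among $v_0,v_1,\dots,v_M$ are exactly those among $\ell_0,\ell_1,\dots,\ell_M$. We thus regard a frame as a set of $d$ inequalities, each defined up to a positive factor.

**Definition 2** *A frame $N$ is **regular** if the gradients of its inequalities are linearly independent and $\mathbf 1$ is a non-negative combination of them. Its **apex** $\mathbf p$ is the point where they are all tight. We set $Q(N)=\{\mathbf y\mid\ell_i(\mathbf y)\ge0,\ i\in N\cup\{0\}\}$.*

For a regular frame, $\mathbf 1^\intercal\mathbf p\le\mathbf 1^\intercal\mathbf y^\star<1$ and $v_j(N)=\ell_j(\mathbf p)/\ell_0(\mathbf p)$. Under the smallest-index rule, the inequality that joins the frame is therefore *the first one violated at the apex*. Pricing decides which inequality it replaces.

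**Proposition 2** *Let $N$ be regular and let $\ell_j\ge0$ be the first inequality violated at its apex. Suppose that $\ell_j\le\sum_{i\in I}\ell_i$ on $Q(N)$ for some $I\subseteq N$. Then $j$ replaces a member of $I$. If $|I|=1$, the new frame $N'$ is regular and $Q(N')\subseteq Q(N)$.*

**Proof.** Regularity is equivalent to the following property: the constant function 1 is a non-negative combination of $\ell_0$ and the $\ell_i$, $i\in N$, with a positive weight on $\ell_0$. By Farkas' lemma, every affine function that is non-negative on $Q(N)$ is then a non-negative combination of these same functions. Applying this to $\sum_{i\in I}\ell_i-\ell_j$ gives $\alpha_i\le0$ for $i\in N\setminus I$.

If $I=\{i\}$, then (2) expresses $\ell_i$ as a non-negative combination of $\ell_0$ and the members of $N'$. This gives the inclusion and preserves the representation of 1. □

A pivot with $|I|=1$ is called *forced*. A *link* of the coordinate $y_i$ is an inequality $y_i\ge F(\mathbf y)$. A link $y_i\ge F'$ *dominates* a link $y_i\ge F$ of $N$ if $F'>F$ on $Q(N)$. It is then violated at the apex. Once it is the first violated inequality, it replaces $y_i\ge F$ by a forced pivot.

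## 2 Illustration and instances

The basic device sends a coordinate back to zero, whatever the pricing rule does. Take three coordinates $y_1,y_2,h$, measured in hundredths, and the frame $\{y_1\ge1,\ y_2\ge1,\ h\ge0\}$.

Bring in the *duel* $y_1+y_2\ge3$. It replaces the link of $y_1$ or that of $y_2$, say the latter. Now bring in, one after the other,

$$y_1\ge2+2h,\qquad y_2\ge2-h,\qquad h\ge3,\qquad y_2\ge0.$$

These four pivots are forced. The apex moves through $(2,1,0)$, $(2,2,0)$, $(8,-1,3)$ and $(8,0,3)$. The loser of the duel is back on its initial link $y_2\ge0$, and the winner has been pushed up.

Our instances play a knock-out tournament of such duels, which resets all coordinates but one. Earlier parts of the list are then violated again and must be replayed. Two difficulties remain. First, a fixed list has to bring in the right inequalities whoever wins, and we use *clock* coordinates for this. Second, the winner may itself be a clock. We arrange the list in *tiers* of very different magnitudes, so that each winner disables only one tier.

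### 2.1 Parameters

Fix integers $K\ge4$ and $r\ge2$. Let $q$ be the least positive integer with $2^q\ge K(2q+2)$, and set

$$S=2q+1,\qquad d=K(S+1),\qquad\Lambda=4^{S+2}.$$

The $d$ coordinates are divided into $K$ tiers of $S+1$ coordinates each. Put $\beta_{K+1}=1/(4d)$ and, for $k=K,\dots,1$,

$$\varepsilon_k=\beta_{k+1}^2,\qquad D_{k,\rho}=\beta_{k+1}^4(2\Lambda)^{\rho-r-1}\ \ (1\le\rho\le r+1),\qquad\beta_k=D_{k,1}^{\,S+2}.$$

With $\varepsilon_0=0$, these numbers satisfy

$$\varepsilon_{k-1}<\beta_k<D_{k,r+1}<\varepsilon_k\beta_{k+1}/2,\qquad(S+1)\varepsilon_k<\beta_{k+1}/2.\tag{4}$$

### 2.2 Inequalities of a tier

Fix a tier $k$ and write $D_\rho$ for $D_{k,\rho}$. Denote its coordinates by $t_1,\dots,t_{S+1}$, and let $t_0=1$. Its *contestants* are the coordinates $y_i$ of tiers $1,\dots,k-1$.

The tier has one *round* for each $D\in\{D_1,\dots,D_r\}$. A round is written in the variables

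$$\tau_s=\frac{t_s}{D^s}-\frac{t_{s-1}}{D^{s-1}}\ \ (1\le s\le S),\qquad h=\frac{t_{S+1}}{D^{S+1}}-\frac{t_S}{D^S},\qquad z_i=\frac{y_i}{D^{S+2}}-u,$$

where $u=t_{S+1}/D^{S+1}=1+\tau_1+\dots+\tau_S+h$. Set $f_{-1}=0$ and, for $1\le s\le2q$,

$$f_s=4^s(\tau_s+12\tau_{s+1})+\begin{cases}4^sh,&s\text{ odd},\\-2h,&s\text{ even},\end{cases}\qquad g_s=2\cdot4^s\tau_s-2h.$$

An *$l$-group* is a set of indices of the form $\{a2^l+1,\dots,(a+1)2^l\}$, with $a$ an integer. Below, $i$ ranges over the contestants, and inequalities are listed in the order given.

- **Opening links $O(D)$:** $\tau_1\ge0,\dots,\tau_S\ge0$, then $h\ge0$, then all $z_i\ge0$. Equivalently, $t_s\ge Dt_{s-1}$ and $y_i\ge Dt_{S+1}$.
- **Block $B_0(D)$:** the *tick* $\tau_1\ge1$.
- **Block $B_s(D)$, $1\le s\le2q$:** if $s=2l-1$, it starts with the *duels* $z_i+z_{i'}\ge f_s+g_s$, one for each pair of contestants in the same $l$-group but in different $(l-1)$-groups. For every $s$, it continues with all links $z_i\ge f_s$ and ends with the tick $\tau_{s+1}\ge\tau_s$.
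- **Block $B_S(D)$:** the *trigger* $h\ge\Lambda\tau_S$.
- **Return links $R(D)$:** all $z_i+u\ge2\Lambda(u-S-1)$. Equivalently, $y_i\ge2\Lambda D\,(t_{S+1}-(S+1)D^{S+1})$.

The list of tier $k$ has four parts:

1. the *skip links* $y_i\ge\varepsilon_k(t_1+\dots+t_{S+1}-\beta_{k+1}/2)$, for all coordinates of tiers $1,\dots,k$;
2. $R(D_r),R(D_{r-1}),\dots,R(D_1)$;
3. for $\rho=1,\dots,r$ in turn, $O(D_\rho),B_S(D_\rho),B_{S-1}(D_\rho),\dots,B_0(D_\rho)$;
4. the *closing links* $y_i\ge\varepsilon_k$, for all coordinates of tiers $1,\dots,k$.

The complete list consists of $\mathbf y\ge\mathbf 0$ followed by the lists of tiers $1,\dots,K$. Observe that the blocks of a round appear in reverse order.

## 3 Complexity analysis

We first record which inequalities imply which.

**Proposition 3** *Consider tier $k$ and one of its rounds $D$.*

(a) *Suppose that $h\ge0$, that all $\tau_s\ge0$, and that $z_i+u\ge\Lambda u$. Then contestant $i$ satisfies its links in all blocks, and every duel against a contestant with $z_{i'}\ge0$.*

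(b) *$O(2\Lambda D)$ implies $O(D)$, $R(D)$ and all blocks $B_s(D)$.*

(c) *If all coordinates of tiers $1,\dots,k$ lie in $[D_{r+1},1]$, parts 2 and 3 of the tier hold. If they lie in $[\varepsilon_k,1]$ and $\mathbf y\ge\mathbf 0$, $\mathbf 1^\intercal\mathbf y\le1$, all four parts hold.*

**Proof.** (a) Each $\tau_s$, and $h$, is at most $u$. Hence $f_s$ and $f_s+g_s$ are at most $4^{s+2}u\le(\Lambda-1)u$.

(b) Write $\theta_s=t_s/D^s$, so that $\theta_s\ge2\Lambda\theta_{s-1}>0$. With $\tau_0=1$ and $\tau_{S+1}=h$, we get $\tau_s=\theta_s-\theta_{s-1}\ge\Lambda\theta_{s-1}\ge\Lambda\tau_{s-1}$. This gives the ticks, the trigger and the opening links of the $t_s$. Moreover $z_i+u\ge2\Lambda u$, which gives the rest by (a).

(c) Such a point satisfies $O(D_{r+1})$, so (b) applies to each round in turn. In the second case, the right-hand sides in parts 1 and 4 are at most $\varepsilon_k$. □

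In particular, $\mathbf y^\star=\varepsilon_K\mathbf 1$ solves the complete list and $\mathbf 1^\intercal\mathbf y^\star<1$. Program (3) is therefore well defined. Until Theorem 1, ties are broken by the smallest index.

### 3.1 One round

**Definition 3** *A regular frame is **$k$-initial** if the coordinates of tiers $1,\dots,k$ split into **fresh** and **held** ones such that:*

- *the frame contains $y_i\ge0$ for every fresh $i$;*
- *its other members, called its **context**, involve no fresh coordinate;*
- *the context implies that all non-fresh coordinates are non-negative and that the held ones are at least $\beta_{k+1}$.*

*A tier among $1,\dots,k$ is **live** if none of its coordinates is held. The corresponding **$k$-final** frame consists of the context and the links $y_i\ge\varepsilon_k$ of the fresh coordinates.*

For both frames, $Q\subseteq[0,1]^d$. By Proposition 3(c), the lists of tiers $1,\dots,k$ hold on all of $Q$ for the $k$-final frame.

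A held contestant satisfies $y_i\ge D_{r+1}\ge2\Lambda Dt_{S+1}$ whenever $t_{S+1}\le1$. By Proposition 3(a), it causes no violation in parts 2 and 3 at the points considered below. We do not mention these inequalities again.

**Proposition 4** *Take a $k$-initial frame in which tier $k$ is live, and a round $D$ of that tier. Let $N$ consist of the context and the links $O(D)$ of the fresh coordinates, and assume that $N$ is regular. Every run from $N$ reaches a $(k-1)$-initial frame after at least one pivot. Its context consists of the old context, the ticks and the trigger of the round, and the link $z_i\ge f_{2q-1}$ of at most one newly held contestant.*

**Proof.** We say that the run is in *stage* $s$ when the frame contains the ticks of $\tau_1,\dots,\tau_s$ and the opening links of $\tau_{s+1},\dots,\tau_S$ and $h$. At the apex, $\tau_1=\dots=\tau_s=1$, while the other clocks and $h$ vanish. On $Q$,

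$$1\le\tau_1\le\dots\le\tau_s,\qquad\tau_{s+1},\dots,\tau_S,h\ge0.\tag{5}$$

We shall see that every apex of every stage has all $z_i\ge0$. Such a point satisfies $O(D)$, so it is non-negative and lies in $[0,1]^d$. It also satisfies everything listed ahead of $B_s(D)$:

- the lower tiers, because all contestants are at least $\beta_k>\varepsilon_{k-1}$;
- the skip links, because every coordinate of tier $k$ is at most $\varepsilon_k$, see (4);
- $R(D')$ for $D'\ge D$, because $t_{S+1}\le(S+1)D^{S+1}$;
- the earlier rounds and their return links, by Proposition 3(b);
- the blocks $B_{s'}(D)$ with $s'>s$, whose right-hand sides vanish.

The first violated inequality in stage $s$ is thus the first violated one of $B_s(D)$. In stage 0, the tick $\tau_1\ge1$ dominates $\tau_1\ge0$, and stage 1 begins.

Initially, all fresh contestants are *standing*. A contestant becomes *fallen* when a duel replaces its link. We prove by induction that an odd stage $s=2l-1$ starts as follows:

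- each $(l-1)$-group has at most one standing contestant;
- standing contestants have the link $z_i\ge f_{s-2}$, hence value $13\cdot4^{s-2}$ (value 0 if $s=1$);
- fallen contestants have the link $z_i\ge f_{s-1}$, hence value $13\cdot4^{s-1}$.

The following comparisons follow directly from (5) in stage $s$:

$$f_s\ge f_{s-2},\qquad f_s+g_s\ge2f_{s-2}\ \ (s\text{ odd}),\qquad f_s\ge g_{s-1}\ \ (s\text{ even}).\tag{6}$$

For $s=2$, the first comparison is not needed.

*Odd stage $s\le2q-1$.* At the apex, the right-hand side of a duel is $3\cdot4^s$. The duel is violated exactly when both contestants $i,i'$ are standing. By (6) and Proposition 2, it replaces the link of one of them.

The new frame is regular. Indeed, $y_i$ and $y_{i'}$ occur only in their own links, so these two links have equal weights in the representation of $\mathbf 1$. By (6), the sum of their gradients is the gradient of the duel plus a non-negative combination of the gradients of the inequalities in (5). Hence $\mathbf 1$ remains a non-negative combination.

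After the duels, each $l$-group has at most one standing contestant. The links $z_i\ge f_s$, whose right-hand side is $4^s$, are violated exactly by the standing contestants. They come in by forced pivots, by (6). Meanwhile each new loser has value at least $2\cdot4^s$, and all duels of the block remain satisfied. The tick then dominates $\tau_{s+1}\ge0$, and stage $s+1$ begins.

*Even stage $s$.* Standing contestants have value $13\cdot4^{s-1}$ and satisfy $z_i\ge f_s$, whose right-hand side is $4^s$. All fallen contestants violate it. Those that fell earlier have value $13\cdot4^{s-2}$, and their pivots are forced by (6).

A contestant $i'$ that has just lost to $i$ has value $g_{s-1}=2\cdot4^{s-1}$. On $Q$,

$$z_{i'}-f_s\ \le\ z_i+z_{i'}-f_{s-1}-g_{s-1},$$

because $z_i\ge f_{s-1}$ and $f_s\ge g_{s-1}$. Its link therefore replaces the duel by a forced pivot. The tick follows, which completes the induction.

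*Stage $S$.* Since $d\le2^q$, at most one contestant is still standing. The trigger dominates $h\ge0$ and replaces it. From then on,

$$f_{2q}+u\le\big(13\cdot4^{S-1}+S+1-\Lambda\big)\tau_S<0\quad\text{on }Q.$$

The link of a fallen contestant reads $y_i\ge D^{S+2}(f_{2q}+u)$, so $y_i\ge0$ dominates it. These inequalities head the list, and they all come in by forced pivots.

The link of the standing contestant, the ticks and the trigger together imply $y_i\ge D^{S+2}\ge\beta_k$. We declare this contestant held and the fallen ones fresh. The frame is then $(k-1)$-initial. □

### 3.2 Stretched-exponential number of pivots

**Proposition 5** *Every run from a $k$-initial frame reaches the $k$-final frame, which is regular. If $\lambda\ge1$ tiers are live, this takes at least $r^{\lceil\lambda/2\rceil}$ pivots.*

**Proof.** We use induction on $k$, the case $k=0$ being empty. A $k$-initial frame is also $(k-1)$-initial, with the inequalities of the coordinates of tier $k$ placed in the context. The run therefore reaches the $(k-1)$-final frame. Forced pivots shrink $Q$, so during any sequence of them the lower tiers stay satisfied and $Q$ stays in $[0,1]^d$.

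*Case 1: tier $k$ is not live.* Then $t_1+\dots+t_{S+1}\ge\beta_{k+1}$ on $Q$. The right-hand side of the skip links is thus at least $\varepsilon_k\beta_{k+1}/2>D_{r+1}$ and less than $\varepsilon_k$.

Held coordinates satisfy their skip links. Those of the fresh coordinates dominate the current links and come in. Parts 2 and 3 now hold on $Q$ by Proposition 3(c). The closing links dominate the skip links, and we reach the $k$-final frame. The count follows from the induction hypothesis.

*Case 2: tier $k$ is live.* At every apex below, the coordinates of tier $k$ are at most $\varepsilon_k$. By (4), the skip links then have a negative right-hand side and are never the first violated inequality.

The links of $O(D_1)$ dominate the current ones in turn: first $t_1\ge D_1$, then $t_2\ge D_1t_1$, and so on. For the contestants we use $D_1t_{S+1}\ge\beta_k>\varepsilon_{k-1}$. Meanwhile $t_{S+1}\le D_1^{S+1}$ at the apex, so all return links are satisfied. We arrive at the starting frame of Proposition 4 for $D_1$.

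Suppose that the run is at this starting frame for $D=D_\rho$, and let $D'=2\Lambda D$. By Proposition 4 and the induction hypothesis, it passes through a $(k-1)$-initial frame and reaches the corresponding $(k-1)$-final frame. We call this second part a *replay*.

On $Q$ we now have $1\le\tau_1\le\dots\le\tau_S\le h/\Lambda$. Hence $u\le2h$ and

$$2\Lambda(u-S-1)\ge2\Lambda h\ge\Lambda u.\tag{7}$$

At the apex $t_{S+1}\le(D')^{S+1}$, so the return links of later rounds are satisfied. By (7), the links $R(D)$ dominate both the links $y_i\ge\varepsilon_{k-1}$ and the link $z_i\ge f_{2q-1}$ of the newly held contestant. They all come in. By (7) and Proposition 3(a)–(b), all inequalities of rounds $1,\dots,\rho$, return links included, now hold on $Q$.

At this point, the link of each $t_s$ has a right-hand side of at most $(1+\Lambda)Dt_{s-1}<D't_{s-1}$ on $Q$. That of each contestant outside the original context is less than $D't_{S+1}$. There are two possibilities.

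- If $\rho<r$, the links $O(D')$ dominate the current ones. While they come in, $t_s\le(D')^s$ at the apex, so later return links remain satisfied. The run reaches the starting frame of the next round.
- If $\rho=r$, all these right-hand sides are below $D_{r+1}<\varepsilon_k$. The closing links dominate, and the run reaches the $k$-final frame.

Each of the $r$ rounds makes at least one pivot and contains a replay. Of the $\lambda-1$ live tiers below $k$, the newly held contestant disables at most one. The number of pivots is thus at least $r$ if $\lambda\le2$, and at least $r\cdot r^{\lceil(\lambda-2)/2\rceil}$ otherwise. □

**Theorem 1** *For all integers $K\ge4$ and $r\ge2$, there is a bounded linear program with $n=O(rK^3\log^2K)$ variables and encoding length $L\le n^{O(1)}2^{O(K\log\log K)}$, and a feasible basis, with the following property. If ties in the ratio test are broken by the smallest index, or by the largest pivot element, then every run of PS from this basis makes at least $r^{K/2}$ degenerate pivots before any non-degenerate one.*

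*Taking $r=2$ gives $2^{\Omega(n^{1/3}/\log^{2/3}n)}$ pivots. Taking $r=2^{\lceil\sqrt{\log K}\rceil}$ gives at least $2^{n^{1/3-o(1)}}$ pivots, a number that is also superpolynomial in $L$.*

**Proof.** Take program (3) for the list of Section 2. Its objective value is at least $-1$. The first frame $\{\mathbf y\ge\mathbf 0\}$ is $K$-initial with $K$ live tiers, so Proposition 5 gives the count for the smallest-index rule.

Each round has $O(d^2)$ inequalities and $d=O(K\log K)$, which gives the bound on $n$. We also have

$$\log(1/\beta_k)=(S+2)\big(4\log(1/\beta_{k+1})+r\log2\Lambda\big).$$

The encoding length is therefore at most $n^{O(1)}(4S+8)^K$, with $S=O(\log K)$.

By Cramer's rule, all non-zero values $|v_j(N)|$ lie in $[2^{-B},2^B]$ for some $B$ polynomial in this length. Change variables so that $x_j$ is multiplied by $2^{-(2B+1)j}$. The signs of the reduced costs and the sets of blocking variables do not change. The largest pivot element now always belongs to the blocking variable of smallest index, so the two rules coincide. The encoding length grows only polynomially.

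For the second choice of $r$, we have $n\le K^{3+o(1)}$. The logarithm of the number of pivots is at least $K\sqrt{\log K}/2$, whereas $\log L=O(K\log\log K)$. □

### 3.3 Upper bound

We return to a general program (1) and a non-optimal solution $\mathbf x$. For $F\subseteq I\subseteq J$, let

$$P(I,F)=\{\mathbf v\in\ker\mathbf A\mid v_0=1,\ \ v_j\ge0\ (j\in I),\ \ v_j=0\ (j\in F)\}.$$

Non-optimality means that $P(J,\emptyset)\ne\emptyset$. The next observation uses an improving direction as a guide, as do Kukharenko and Sanità (2026).

**Proposition 6** *Let $j$ block $N$. If $F\subseteq N$, $N+j\subseteq I$ and $P(I,F)\ne\emptyset$, then $\alpha_i>0$ for some $i\in N\setminus F$.*

**Proof.** For $\mathbf v\in P(I,F)$, (2) gives $0\le v_j=\sum_{i\in N\setminus F}\alpha_iv_i+\alpha_0$, where $\alpha_0<0$ and all $v_i\ge0$. □

**Theorem 2** *At a non-optimal basic feasible solution of (1), there is a pricing rule that makes at most $(m+2)\,e^{\pi\sqrt{2(m+1)/3}}$ consecutive degenerate pivots, however ties in the ratio test are broken.*

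**Proof.** Define the *layer* of $(I,F)$ as the set of $j\in I\setminus F$ with $P(I,F+j)\ne\emptyset$. If $F\subseteq N\subseteq I$ and $P(I,F)\ne\emptyset$, then $P(I,F)$ has a vertex. Its layer thus has at least $d-|F|$ elements.

Given a frame $N$, set $I_d=J$ and $F_d=\emptyset$. For $e=d,\dots,1$, perform the following *step $e$*.

- Starting from $I=I_e$, delete the layer of $(I,F_e)$ from $I$, and repeat as long as this layer is disjoint from $N$.
- Let $\kappa_e$ be the number of deleted layers and $I_{e-1}$ the remaining set.
- Choose $i_e\in N$ in the layer of $(I_{e-1},F_e)$, and set $F_{e-1}=F_e+i_e$.

All sets $P(I_e,F_e)$ are non-empty. Each layer deleted in step $e$ has at least $e$ elements, so

$$\sum_{e=1}^de\,\kappa_e\le|J\setminus N|\le m+1.\tag{8}$$

Since $F_0=N$, we have $P(I_0,F_0)=\{\mathbf v(N)\}$. No blocking variable belongs to $I_0$, so the leaving variable $j$ was deleted in some step $e$. By Proposition 6, we can select an entering variable $i\in N\setminus F_e$.

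The new frame contains $F_e$ and is contained in $I_e$. Steps $d,\dots,e+1$ can therefore be kept as they are, and we recompute the others. Step $e$ now stops no later than at the layer containing $j$, so $\kappa_e$ decreases. Hence $(\kappa_d,\dots,\kappa_1)$ decreases lexicographically at every degenerate pivot.

By (8), each such vector encodes a distinct partition of an integer $s\le m+1$. An integer $s$ has at most $e^{\pi\sqrt{2s/3}}$ partitions (Apostol, 1976, Theorem 14.5), where $e$ now denotes Euler's number. □

This rule solves polynomially many auxiliary linear programs per pivot. It is meant as a limit on lower bounds rather than as a practical method.

## 4 Comparisons and implementation issues

The obstacle in Theorem 1 disappears when ties are broken at random.

**Proposition 7** *Suppose that the leaving variable is drawn uniformly among the tied ones. At a non-optimal basic feasible solution, some pricing rule makes at most $m(n-m-1)$ degenerate pivots in expectation.*

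**Proof.** Maintain $F\subseteq N$ with $P(J,F)\ne\emptyset$, starting from $F=\emptyset$. By Proposition 6, the entering variable can always be selected outside $F$.

If $N$ is blocked, follow the segment from a point of $P(J,F)$ to $\mathbf v(N)$. It leaves $P(J,F)$ through a blocking variable $j$ with $P(J,F+j)\ne\emptyset$. This variable is drawn with probability at least $1/m$, and we then add it to $F$. After at most $d$ additions $F=N$, and nothing blocks. □

Table 1 summarizes the worst-case stall at a non-optimal vertex when pricing is as good as possible.

**Table 1: Degenerate pivots under the best pricing rule.**

| Leaving variable | Number of pivots | Source |
|---|---|---|
| Chosen with the entering variable | at most $n-m-1$ | Kukharenko and Sanità (2026) |
| Uniformly random | at most $m(n-m-1)$ in expectation | Proposition 7 |
| Lexicographic | $n^{O(\log n)}$ | Kalai (1992) |
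| Smallest index or largest pivot | between $2^{n^{1/3-o(1)}}$ and $2^{O(\sqrt n)}$ | Theorems 1 and 2 |

MMCC and IPS behave very differently on our instances. Along any feasible improving direction at the starting solution of (3), only $w'$ decreases. Canceling a single negative cycle therefore gives $w=1$, which is optimal. The pricing problems of these two algorithms thus achieve in one iteration what no choice of entering variables achieves for PS in fewer than $2^{n^{1/3-o(1)}}$ pivots.

The scope of Theorem 1 should be kept in mind. It does not cover implementations that perturb the data, use tolerances, or rescale before comparing pivot elements. It also says nothing about the diameter of polyhedra, since all pivots occur at one vertex. Finally, the coefficients span doubly exponential ranges, as in the examples of Allamigeon et al. (2018) for interior point methods. The bound is stretched-exponential in the number of variables but only superpolynomial in the encoding length.

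## 5 Conclusion

With smallest-index or largest-pivot tie-breaking, no pricing rule can guarantee a polynomial, or even quasi-polynomial, number of pivots in terms of the number of variables. At a non-optimal vertex, the longest unavoidable stall lies between $2^{n^{1/3-o(1)}}$ and $2^{O(\sqrt n)}$. A polynomial worst-case guarantee against degeneracy must therefore change the ratio test, or replace the entering column by a feasible direction as MMCC and IPS do. Two questions remain: which exponent between $1/3$ and $1/2$ is the right one, and whether a stretched-exponential stall can be obtained with coefficients of polynomial length.
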